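\documentclass[abstracton]{scrartcl}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm,enumerate,mathtools}

\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\la}{\lambda}
\newcommand{\ve}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{them}{Theorem}
\newtheorem{coll}[them]{Corollary}
\newtheorem{lemma}[them]{Lemma}
\newtheorem{algo}[them]{Algorithm}
\newtheorem{probl}[them]{Problem}
\theoremstyle{definition}
\newtheorem{exam}[them]{Example}
\newtheorem{rem}[them]{Remark}

\begin{document}

\title{On the Convergence of the Regularized Functional Matching Pursuit (RFMP) to the Minimum-Norm Solution}
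\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The RFMP \cite{FM} expands the solution of a linear inverse problem greedily in a dictionary. For finitely many data and a fixed regularization parameter, Michel and Orzlowski \cite{MO} proved its convergence under a semi-frame condition. Kontak and Michel \cite{KM} later removed this condition and admitted infinite-dimensional data spaces. With a fixed positive parameter, however, the limit carries the Tikhonov bias. With the parameter zero, the iterates may diverge or tend to a solution which depends on the dictionary. We extend the convergence theorem to parameters $\la_n$ which decrease during the iteration. For finitely many data, the iterates converge strongly to the minimum-norm solution for every spanning dictionary, provided that $\la_n\to0$, $\sum_n\la_n=\infty$ and $(\la_n)_n$ satisfies a mild regularity condition. An example is $\la_n=\la_0/(n+1)$. For the dictionaries which \cite{MO} admits in the unregularized case, no regularity is needed. We also prove the converse: unless the operator is bounded below, a regular null sequence of parameters succeeds for all dictionaries if and only if it is not summable and the operator has finite rank.
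\end{abstract}

\section{Summary of the RFMP with a Variable Parameter}

We study the following class of problems.

\begin{probl}\label{Problem}
  Given real Hilbert spaces $\cH$ and $\cY$, a bounded linear operator $\F\colon\cH\to\cY$ and data $y\in\cY$, solve
  \[
  \F F=y
  \]
  for $F\in\cH$ in the least-squares sense.
\end{probl}

Let $\cP$ be the orthogonal projection onto $\overline{\ran\F}$. If $\cP y\in\ran\F$, then $F^+$ denotes the solution of $\F F=\cP y$ with the smallest norm. The setting of \cite{MO} is $\cY=\R^\ell$, where $\F$ has finite rank and $F^+$ always exists.

Throughout, $\la_0\geq\la_1\geq\dots\geq0$ are regularization parameters with limit $\la_\infty$. For $n\in\NN_0\cup\{\infty\}$ and $G\in\cH$, we write
\[
J_n(G)\coloneqq\|y-\F G\|^2+\la_n\|G\|^2,\qquad |G|_n\coloneqq\left(\|\F G\|^2+\la_n\|G\|^2\right)^{1/2}.
\]

\begin{algo}[RFMP with a variable parameter]\label{RFMP}
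  Fix $F_0\in\cH$, a non-empty dictionary $\cD\subset\cH\setminus\{0\}$ and a weakness parameter $t\in(0,1]$. For $n=0,1,2,\dots$, carry out these steps.
  \begin{enumerate}
    \item Put $R^n\coloneqq y-\F F_n$ and $g_n\coloneqq\F^\ast R^n-\la_nF_n$.
    \item Select $d_{n+1}\in\cD$ with
    \begin{equation}\label{select}
    \frac{|\ip{g_n}{d_{n+1}}|}{|d_{n+1}|_n}\geq t\,\sup_{d\in\cD}\frac{|\ip{g_n}{d}|}{|d|_n}\,.
    \end{equation}
    \item Put $\alpha_{n+1}\coloneqq\ip{g_n}{d_{n+1}}/|d_{n+1}|_n^2$ and $F_{n+1}\coloneqq F_n+\alpha_{n+1}d_{n+1}$.
  \end{enumerate}
\end{algo}

Here $0/0$ is read as $0$. Since $|\ip{g_n}{d}|\leq J_n(F_n)^{1/2}|d|_n$, the supremum is finite, so a selection is always possible if $t<1$. For $t=1$, the supremum has to be attained. Any sequence $(F_n)_n$ obtained in this way is called an \emph{RFMP sequence}. A constant parameter gives the algorithm of \cite{MO} for $t=1$ and the weak variant of \cite{KM} for $t<1$. We call $\cD$ \emph{spanning} if $\spann\cD$ is dense in $\cH$.

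\section{The Convergence Theorem}

Replacing $y$ by $\cP y$ does not change $g_n$ or the iterates. We therefore assume $y=\cP y$ in the lemmas and proofs of this section. We abbreviate
\[
r_n\coloneqq|\alpha_{n+1}|\,|d_{n+1}|_n,\qquad Q\coloneqq J_0(F_0).
\]
Note that $r_n$ is the left-hand side of \eqref{select}. Three lemmas are needed. The first one contains the energy identity of the RFMP (cf.\ \cite{MO}).

\begin{lemma}\label{Lenergy}
  Every RFMP sequence satisfies
  \begin{gather}
  J_{n+1}(F_{n+1})\leq J_n(F_{n+1})=J_n(F_n)-r_n^2,\label{energy}\\
  |\ip{g_n}{d}|\leq t^{-1}r_n|d|_n\quad\text{for all }d\in\cD.\label{greedy}
  \end{gather}
  In particular, $\sum_nr_n^2\leq Q$ and $\|R^n\|^2\leq Q$. If $G=F_0+\sum_i\beta_ih_i$ is a finite sum with $h_i\in\cD$, and if $b\coloneqq1+\sum_i|\beta_i|\,|h_i|_0$, then
  \begin{equation}\label{compare}
  J_n(F_n)\leq J_n(G)+\frac{2r_n}{t}\Big(b+\sum_{k<n}r_k\Big).
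  \end{equation}
\end{lemma}
\begin{proof}
  For all $G\in\cH$, we have
  \[
  J_n(G)=J_n(F_n)-2\ip{g_n}{G-F_n}+|G-F_n|_n^2 .
  \]
  Taking $G=F_{n+1}$ and using $\la_{n+1}\leq\la_n$ gives \eqref{energy}, while \eqref{greedy} restates \eqref{select}. For \eqref{compare}, insert $G-F_n=\sum_i\beta_ih_i-\sum_{k<n}\alpha_{k+1}d_{k+1}$ into the inner product. Then apply \eqref{greedy} to each term and use $|d|_n\leq|d|_k$ for $k\leq n$.
\end{proof}

The second lemma is a weighted form of an observation of Jones \cite{Jones}, which corresponds to $w_n=1$.

\begin{lemma}\label{LJones}
  Let $b\geq1$ and $w_n>0$ with $\sum_nw_n=\infty$ and $\sum_nr_n^2/w_n<\infty$. Then
  \[
  \liminf_{n\to\infty}\frac{r_n}{w_n}\Big(b+\sum_{k<n}r_k\Big)=0 .
  \]
\end{lemma}
\begin{proof}
  Put $B_n\coloneqq b+\sum_{k<n}r_k$ and suppose that $r_nB_n\geq\ve w_n$ for some $\ve>0$ and all large $n$. For these $n$,
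  \[
  r_n^2/w_n\geq\ve r_n/B_n\geq\ve\log(B_{n+1}/B_n).
  \]
  Hence $(B_n)_n$ is bounded, that is, $\sum_nr_n<\infty$. Now $\ve w_n\leq r_n\sup_kB_k$ contradicts $\sum_nw_n=\infty$.
\end{proof}

The third lemma controls the residual. Its second part is the key estimate: a large residual cannot appear suddenly, whatever the dictionary is.

\begin{lemma}\label{Lres}
  Let $(F_n)_n$ be an RFMP sequence.
  \begin{enumerate}[(i)]
    \item If $e_1,\dots,e_\ell\in\cD$ are such that $\F e_1,\dots,\F e_\ell$ is a basis of $\ran\F$, then
    \begin{equation}\label{norming}
    \|R^n\|\leq\kappa\left(r_n+\la_n\|F_n\|\right)\quad\text{for all }n,
    \end{equation}
    where $\kappa>0$ depends only on $\F$, $e_1,\dots,e_\ell$, $\la_0$ and $t$.
    \item If $m<n$ and $0<\la_m\leq K\la_n$, then
    \begin{equation}\label{growth}
    \|R^n\|^2\leq2K(n-m)\left(t^{-1}r_m+\|R^m\|\right)^2 .
    \end{equation}
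  \end{enumerate}
\end{lemma}
\begin{proof}
  (i) The map $z\mapsto\max_i|\ip{z}{\F e_i}|$ is a norm on the finite-dimensional space $\ran\F$, which contains $R^n$. By \eqref{greedy},
  \[
  |\ip{R^n}{\F e_i}|=|\ip{g_n}{e_i}+\la_n\ip{F_n}{e_i}|\leq t^{-1}|e_i|_0\,r_n+\|e_i\|\,\la_n\|F_n\| .
  \]
  The equivalence of norms gives \eqref{norming}.

  (ii) Put $p\coloneqq t^{-1}r_m+\|R^m\|$ and $S_j\coloneqq\|F_m\|^2-\|F_j\|^2$, and note that $K\geq1$. We add up the identities in \eqref{energy} and sum by parts:
  \begin{align}
  \|R^n\|^2-\|R^m\|^2+\sum_{k=m}^{n-1}r_k^2&=\sum_{k=m}^{n-1}\la_k(S_{k+1}-S_k)\notag\\
  &=\la_{n-1}S_n+\sum_{j=m+1}^{n-1}(\la_{j-1}-\la_j)S_j\leq\la_m\max_{m<j\leq n}S_j .\label{abel}
  \end{align}
  For $d\in\cD$ and $m\leq k<n$, inequality \eqref{greedy} at step $m$ yields
  \[
  \la_m|\ip{F_m}{d}|\leq|\ip{g_m}{d}|+\|R^m\|\,\|\F d\|\leq p\,|d|_m\leq\sqrt K\,p\,|d|_k .
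  \]
  Consequently, for $m<j\leq n$,
  \[
  \la_mS_j\leq2\la_m\ip{F_m}{F_m-F_j}\leq2\sqrt K\,p\sum_{k=m}^{n-1}r_k\leq\sum_{k=m}^{n-1}r_k^2+K(n-m)p^2 .
  \]
  With \eqref{abel}, we get $\|R^n\|^2\leq\|R^m\|^2+K(n-m)p^2\leq2K(n-m)p^2$.
\end{proof}

We use two alternative conditions, one on the parameters and one on the dictionary.
\begin{enumerate}
  \item[(R)] All $\la_n$ are positive and $\displaystyle\sup_{N\in\NN}\,\limsup_{n\to\infty}\frac{\la_n}{\la_{n+N}}<\infty$.
  \item[(D)] There is $\delta>0$ such that $\|\F d\|\geq\delta\|d\|$ for all $d\in\cD$.
\end{enumerate}
The regularity condition (R) holds if $\la_{n+1}/\la_n\to1$, and also if $(\la_n)_n$ stays within constant factors of such a sequence. Thus it covers $\la_n=\la_0(n+1)^{-\beta}$ as well as parameters which are halved whenever $n$ is a power of two.

The next theorem extends the convergence theorems of \cite{MO} and \cite{KM}. Its main assertion is part (c).

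\begin{them}[Convergence Theorem]\label{ConvTh}
  In Problem \ref{Problem}, let $\cD$ be any spanning dictionary, and let $F_0\in\cH$ and $t\in(0,1]$ be arbitrary. Then every RFMP sequence has the following properties, where all limits are strong.
  \begin{enumerate}[(a)]
    \item If $\la_\infty>0$, then $F_n\to(\F^\ast\F+\la_\infty\mathcal{I})^{-1}\F^\ast y$.
    \item If $\la_\infty=0$, then $\F F_n\to\cP y$.
    \item Let $\F$ have finite rank, $\la_\infty=0$ and $\sum_n\la_n=\infty$. If at least one of (R) and (D) holds, then
    \[
    \lim_{n\to\infty}F_n=F_0+\sum_{k=1}^\infty\alpha_kd_k=F^+ .
    \]
    \item Let $\F$ have finite rank and $\sum_n\la_n<\infty$. If (D) holds, then $\sum_k\|\alpha_kd_k\|<\infty$, and the limit $F_\infty$ of $(F_n)_n$ satisfies $\F F_\infty=\cP y$.
  \end{enumerate}
\end{them}

\begin{proof}
  \emph{Step 1: parts (a) and (b).} Let $G$ and $b$ be as in Lemma \ref{Lenergy}, and let $\ve>0$. Take $m$ with $(\la_m-\la_\infty)\|G\|^2\leq\ve/2$. Suppose that $J_n(F_n)>J_\infty(G)+\ve$ for some $n\geq m$. By \eqref{energy}, we then have $J_k(F_k)-J_k(G)>\ve/2$ for $m\leq k\leq n$. Since $\sum_{j<k}r_j\leq\sqrt{kQ}$, inequality \eqref{compare} implies
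  \[
  Q\geq\sum_{k=m}^nr_k^2\geq\frac{t^2\ve^2}{16}\sum_{k=m}^n\frac1{(b+\sqrt{kQ})^2}\,.
  \]
  The last sum tends to infinity with $n$. Therefore,
  \begin{equation}\label{uniform}
  J_\infty(F_n)\leq J_n(F_n)\leq J_\infty(G)+\ve\quad\text{for all }n\geq n^\ast,
  \end{equation}
  where $n^\ast$ depends only on $\ve$, $\|G\|$, $b$, $Q$, $t$ and $(\la_n)_n$.

  Because $F_0+\spann\cD$ is dense, it follows that $J_\infty(F_n)\to\inf J_\infty$. If $\la_\infty=0$, then this infimum is $0$, which proves (b). If $\la_\infty>0$, then $F_\infty\coloneqq(\F^\ast\F+\la_\infty\mathcal I)^{-1}\F^\ast y$ minimizes $J_\infty$, and (a) follows from
  \[
  J_\infty(F_n)-J_\infty(F_\infty)=|F_n-F_\infty|_\infty^2\geq\la_\infty\|F_n-F_\infty\|^2 .
  \]

  \emph{Step 2: a reduction of part (c).} From now on, $\F$ has finite rank and $\la_\infty=0$. The subspace $\spann\F\cD$ is dense in $\ran\F$ and hence equal to it. So there are $e_1,\dots,e_\ell$ as in Lemma \ref{Lres}(i), and there is a linear right inverse $L\colon\ran\F\to\spann\{e_1,\dots,e_\ell\}$ of $\F$. Put
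  \[
  \cS\coloneqq\{G\in F_0+\spann\cD\mid\F G=y\}.
  \]
  If $H_j\in F_0+\spann\cD$ tends to $F^+$, then so does $H_j+L(y-\F H_j)\in\cS$. Thus $F^+\in\overline\cS$. We claim that (c) follows once we know that
  \begin{equation}\label{goal}
  \limsup_{n\to\infty}\|F_n\|\leq\|G\|\quad\text{for all }G\in\cS .
  \end{equation}
  Indeed, \eqref{goal} gives $\limsup_n\|F_n\|\leq\|F^+\|$. Since $F^+\in(\ker\F)^\perp=\ran\F^\ast$, part (b) gives $\ip{F_n}{F^+}\to\|F^+\|^2$. Together, these imply $\|F_n-F^+\|^2\to0$.

  \emph{Step 3: proof of \eqref{goal} under (R).} Define
  \[
  E_n\coloneqq\frac{J_n(F_n)}{\la_n}=\|F_n\|^2+\frac{\|R^n\|^2}{\la_n},\qquad
  \sigma_n\coloneqq\frac{r_n^2}{\la_n},\qquad\theta_n\coloneqq1-\frac{\la_n}{\la_{n-1}}\,.
  \]
  By \eqref{energy},
  \begin{equation}\label{balance}
  E_n=E_{n-1}-\sigma_{n-1}+I_n,\qquad I_n\coloneqq\theta_n\frac{\|R^n\|^2}{\la_n}\geq0 .
  \end{equation}
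  We show that the increases $I_n$, which are caused by lowering the parameter, are absorbed by the decreases in the preceding steps.

  Let $K$ be larger than the supremum in (R), and put $C_0\coloneqq4K^2(t^{-1}+\kappa)^2$. First choose $N$ with $\sum_{j=1}^N1/j\geq2KC_0$. Then choose $n_0$ such that $\la_m\leq K\la_{m+N}$ for all $m\geq n_0$. By \eqref{norming},
  \[
  \left(t^{-1}r_m+\|R^m\|\right)^2\leq2(t^{-1}+\kappa)^2\,\la_m(\sigma_m+\la_mE_m).
  \]
  For $n_0\leq m<n\leq m+N$, we have $\la_m\leq K\la_n$, so \eqref{growth} yields
  \[
  \frac1{n-m}\,\frac{\|R^n\|^2}{\la_n}\leq C_0(\sigma_m+\la_mE_m).
  \]
  Summing over $m=n-N,\dots,n-1$, we obtain
  \begin{equation}\label{window}
  \frac{\|R^n\|^2}{\la_n}\leq\frac1{2K}\sum_{m=n-N}^{n-1}(\sigma_m+\la_mE_m)\quad\text{for }n\geq n_1\coloneqq n_0+N .
  \end{equation}
  The numbers $\gamma_m\coloneqq\la_m-\la_{m+N}\geq0$ satisfy $\sum_m\gamma_m\leq N\la_0$ and, for $m\geq n_0$,
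  \[
  \sum_{k=m+1}^{m+N}\theta_k\leq\frac{\gamma_m}{\la_{m+N}}\leq\frac{K\gamma_m}{\la_m}\leq K .
  \]
  We multiply \eqref{window} by $\theta_n$, add up and interchange the order of summation. This gives
  \begin{equation}\label{absorb}
  \sum_{k=n_1+1}^nI_k\leq\frac12\sum_{m=n_0}^{n-1}(\sigma_m+\gamma_mE_m).
  \end{equation}
  By \eqref{balance} and \eqref{absorb}, there is a constant $C_1$ such that
  \[
  E_n+\frac12\sum_{m=n_1}^{n-1}\sigma_m\leq C_1+\frac12\sum_{m=n_1}^{n-1}\gamma_mE_m\quad\text{for all }n\geq n_1 .
  \]
  The discrete Gronwall inequality shows that $E_n\leq C_1\exp(N\la_0/2)$ for $n\geq n_1$. Hence $\sum_m\sigma_m<\infty$. Then $\sum_kI_k<\infty$ by \eqref{absorb}, and $(E_n)_n$ converges by \eqref{balance}.

  For $G\in\cS$, we have $J_n(G)=\la_n\|G\|^2$. We divide \eqref{compare} by $\la_n$ and apply Lemma \ref{LJones} with $w_n=\la_n$. The result is $\lim_nE_n\leq\|G\|^2$, which implies \eqref{goal}.

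  \emph{Step 4: a decreasing functional under (D).} Condition (D) gives
  \begin{equation}\label{stepsize}
  \|F_{n+1}-F_n\|\leq r_n/\delta\leq\sqrt Q/\delta .
  \end{equation}
  Let $c\coloneqq\delta/(\kappa(6+\delta))$, so that $1/\kappa-c=6c/\delta$. Choose $m$ with $\la_m<c^2/2$, and then $M>0$ with
  \[
  cM\geq\frac{\sqrt Q}\delta,\qquad\frac{c^2M^2}2\geq\Big(\|F_0\|+\frac{m\sqrt Q}{\delta}\Big)^2+\frac{2Q}{c^2}\,.
  \]
  We measure the residual by a function of Huber type and define
  \[
  \Phi_n\coloneqq\|F_n\|^2+\inf_{\nu>\la_n}\Big(\frac{\|R^n\|^2}\nu+M^2\nu\Big),\qquad
  \nu_n\coloneqq\max\Big\{\la_n,\frac{\|R^n\|}M\Big\}.
  \]
  If $\nu_n=0$, which is impossible in part (c), then $g_k=0$ and $r_k=0$ for all $k\geq n$. We discard these indices. For all other $n$, the infimum equals the value at $\nu=\nu_n$.

  Testing with $\nu=c^2/2$ shows that $\Phi_m\leq c^2M^2$. Assume that $\Phi_n\leq c^2M^2$ for some $n\geq m$. Then $\|F_n\|\leq cM$, and \eqref{stepsize} gives $\|F_{n+1}\|\leq2cM$ and
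  \[
  \Delta_n\coloneqq\|F_{n+1}\|^2-\|F_n\|^2\leq3cMr_n/\delta .
  \]
  Since $\nu_n\geq\la_{n+1}$, we get from \eqref{energy}
  \[
  \Phi_{n+1}-\Phi_n\leq\Delta_n+\frac{\|R^{n+1}\|^2-\|R^n\|^2}{\nu_n}
  =\Big(1-\frac{\la_n}{\nu_n}\Big)\Delta_n-\frac{r_n^2}{\nu_n}\,.
  \]
  If $\nu_n=\la_n$, the first term on the right vanishes. Otherwise, $\|R^n\|=M\nu_n$, and \eqref{norming} gives
  \begin{equation}\label{large}
  \frac{r_n}{\nu_n}\geq\frac M\kappa-cM=\frac{6cM}\delta\qquad(\nu_n>\la_n),
  \end{equation}
  so that $\Delta_n\leq r_n^2/(2\nu_n)$. In both cases, $\Phi_{n+1}\leq\Phi_n-r_n^2/(2\nu_n)$. By induction, this inequality and the implication \eqref{large} hold for all $n\geq m$. In particular,
  \begin{equation}\label{nusum}
  \sum_{n\geq m}r_n^2/\nu_n\leq2c^2M^2 .
  \end{equation}

  \emph{Step 5: proof of \eqref{goal} under (D).} Let $\sum_n\la_n=\infty$ and $G\in\cS$. By \eqref{nusum}, Lemma \ref{LJones} applies with $w_n=\nu_n\geq\la_n$. It provides a subsequence along which $r_n(b+\sum_{k<n}r_k)/\nu_n\to0$. Because of \eqref{large}, we eventually have $\nu_n=\la_n$ on this subsequence. There, \eqref{compare} gives
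  \[
  \Phi_n=J_n(F_n)/\la_n+M^2\la_n\leq\|G\|^2+o(1).
  \]
  Since $(\Phi_n)_{n\geq m}$ is non-increasing and $\|F_n\|^2\leq\Phi_n$, we obtain \eqref{goal}. This completes (c).

  \emph{Step 6: part (d).} Let $n\geq m$. If $\nu_n>\la_n$, then $r_n\leq\frac\delta{6cM}\,r_n^2/\nu_n$ by \eqref{large}. If $\nu_n=\la_n$, then $r_n\leq\frac12(r_n^2/\nu_n+\la_n)$. Hence \eqref{nusum} yields
  \begin{equation}\label{length}
  \sum_{n=0}^\infty r_n\leq m\sqrt Q+\frac{\delta cM}3+c^2M^2+\frac12\sum_{n=0}^\infty\la_n<\infty .
  \end{equation}
  Part (d) now follows from \eqref{stepsize} and (b). For later use, we note that the bound \eqref{length} depends on $\cD$ only through $\kappa$ and $\delta$.
\end{proof}

A dictionary which is not spanning is handled by restricting the operator.

\begin{coll}\label{CorV}
  Let $\cD$ be arbitrary, let $V\coloneqq\overline{\spann\cD}$, and let $F_0^\perp$ be the component of $F_0$ in $V^\perp$. Then Theorem \ref{ConvTh} applies to $(F_n-F_0^\perp)_n$, with the operator $\F|_V$ and the data $y-\F F_0^\perp$. In particular, under the hypotheses of part (c), $F_n\to F^+$ as soon as $F_0,F^+\in V$.
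\end{coll}
\begin{proof}
  The shifted sequence lies in $V$ and has the same residuals. Moreover, $\ip{F_n-F_0^\perp}d=\ip{F_n}d$ for $d\in\cD$. It is therefore an RFMP sequence for the restricted problem. If $F_0,F^+\in V$, then $F^+$ is also the minimum-norm least-squares solution of that problem.
\end{proof}

The Convergence Theorem of \cite{MO} is a special case. For a constant positive parameter, it follows from part (a) and Corollary \ref{CorV}. For the parameter zero, the semi-frame condition makes $\cD$ bounded, and the second hypothesis of \cite{MO} reads $\inf_{d\in\cD}\|\F d\|>0$. So (D) holds, and part (d) and Corollary \ref{CorV} apply.

\section{The Converse Theorem}

We call $\F$ \emph{bounded below} if $\inf_{\|G\|=1}\|\F G\|>0$. For such operators, part (b) already implies $F_n\to F^+$. For all other operators, both the finite rank and the divergence of $\sum_n\la_n$ are indispensable in part (c). The dictionaries which show this are compact and satisfy (D), so the supremum in \eqref{select} is attained.

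\begin{them}[Converse Theorem]\label{Converse}
  Let $\cH$ be separable and let $\F$ not be bounded below. Let $0\neq y\in\ran\F$, $F_0=0$, $t\in(0,1]$ and $\la_\infty=0$.
  \begin{enumerate}[(a)]
    \item If $\F$ has finite rank and $\sum_n\la_n<\infty$, then there is a compact spanning dictionary with (D) for which every RFMP sequence has a limit different from $F^+$.
    \item If $\F$ has infinite rank, then there is a compact spanning dictionary with (D) for which every RFMP sequence is unbounded.
  \end{enumerate}
\end{them}
\begin{proof}
  (a) Here $\ker\F\neq\{0\}$, so there is $e_1\neq F^+$ with $\F e_1=y$. Choose $e_2,\dots,e_\ell$ such that $\F e_1,\dots,\F e_\ell$ is a basis of $\ran\F$, and put $U\coloneqq\spann\{e_1,\dots,e_\ell\}$. Then $\cH=U\oplus\ker\F$ as a direct sum, and $F^+\notin U$. Let $(z_j)_{j\geq1}$ be a finite or infinite orthonormal basis of $\ker\F$. For $0<\ve\leq1$, the dictionary
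  \[
  \cD_\ve\coloneqq\{e_1,\dots,e_\ell\}\cup\{e_1+\ve z_j/j\mid j=1,2,\dots\}
  \]
  is compact and spanning. It satisfies \eqref{norming} and (D) with constants $\kappa$ and $\delta$ which do not depend on $\ve$. By \eqref{length}, every RFMP sequence converges and has $\sum_nr_n\leq C$, where $C$ does not depend on $\ve$ either. With $a\coloneqq\min_i\|\F e_i\|$, we have $|\alpha_{n+1}|\leq r_n/a$. Therefore, $\dist(F_n,U)\leq\ve C/a$ for all $n$. It suffices to take $\ve$ with $\ve C/a<\dist(F^+,U)$.

  (b) We first construct subspaces on which the least-squares solutions are unbounded, in the spirit of Seidman \cite{Seidman}. Then we force the RFMP to pass close to these solutions.

  We choose $u_0,u_1,\dots$ recursively, and write $U_k\coloneqq\spann\{u_0,\dots,u_k\}$ and $U_{-1}\coloneqq\{0\}$. We always require
  \[
  u_k\notin X_k\coloneqq\{u\in\cH\mid\F u\in\R y+\F U_{k-1}\}.
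  \]
  Since the rank is infinite, $X_k$ is a proper subspace, and its complement is dense. The requirement makes $y,\F u_0,\F u_1,\dots$ linearly independent. In particular, $\|y-\F G\|$ has a unique minimizer $G_k$ on $U_k$.

  Let $(x_j)_{j\geq0}$ list each element of a countable dense subset of $\cH$ infinitely often. For even $k$, take $u_k\notin X_k$ with $\|u_k-x_{k/2}\|\leq1/(k+1)$. This makes $\bigcup_kU_k$ dense.

  For odd $k$, take unit vectors $z_j$ with $\|\F z_j\|\leq j^{-2}$, and $v_j\notin X_k$ with $\|v_j-F^+-jz_j\|\leq1/j$. Then $\|v_j\|\to\infty$ and $\F v_j\to y$. Let $\beta_jv_j+H_j$, with $H_j\in U_{k-1}$, be the least-squares solution on $\R v_j+U_{k-1}$. Comparison with $v_j$ shows that $\beta_j\F v_j+\F H_j\to y$. Projecting onto $(\F U_{k-1})^\perp$, where $y$ has a non-zero component, we find $\beta_j\to1$. Hence $\F H_j\to0$, and so $H_j\to0$, because $\F$ is injective on the finite-dimensional space $U_{k-1}$. Thus $\|\beta_jv_j+H_j\|\to\infty$. We put $u_k\coloneqq v_j$, with $j$ so large that $\|G_k\|\geq k$.

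  Now let $a\coloneqq\|\F u_0\|/2$ and
  \[
  \cD\coloneqq\{u_0\}\cup\{u_0+\ve_ku_k/\|u_k\|\mid k\geq1\},
  \]
  where $\ve_1\coloneqq a/\|\F\|$, and the numbers $0<\ve_{k+1}\leq\ve_k/2$ are still to be chosen. For any such choice, $\cD$ is compact and spanning, and $\|\F d\|\geq a$ on $\cD$. So (D) holds, and $|\alpha_n|\leq\|y\|/a$.

  Suppose that $\ve_1,\dots,\ve_k$ have been fixed. Put $\rho_k\coloneqq\|y-\F G_k\|$ and
  \[
  c_k\coloneqq\min\{\|\F u\|\mid u\in U_k,\ \|u\|=1\}>0 .
  \]
  The element $G_k$ is a linear combination of the first $k+1$ dictionary elements. By \eqref{uniform}, there is an index $n_k$, independent of $\ve_{k+1},\ve_{k+2},\dots$, such that every RFMP sequence satisfies $\|R^{n_k}\|^2\leq\rho_k^2+c_k^2/2$. We can write $F_{n_k}=H+H'$ with $H\in U_k$ and $\|H'\|\leq\eta_k\coloneqq n_k\ve_{k+1}\|y\|/a$. Choose $\ve_{k+1}$ so small that $\eta_k\leq1$ and
  \[
  \left(\rho_k^2+c_k^2/2\right)^{1/2}+\|\F\|\,\eta_k\leq\left(\rho_k^2+c_k^2\right)^{1/2}.
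  \]
  Since $y-\F G_k$ is orthogonal to $\F U_k$, we obtain
  \[
  c_k^2\|H-G_k\|^2\leq\|\F(H-G_k)\|^2=\|y-\F H\|^2-\rho_k^2\leq c_k^2 .
  \]
  Hence $\|F_{n_k}-G_k\|\leq2$, and $\|F_{n_k}\|\geq k-2$ for all odd $k$.
\end{proof}

The two theorems together give an exact criterion.

\begin{coll}\label{Criterion}
  Let $\cH$ be separable, $\F\neq0$, $t\in(0,1]$ and $\la_\infty=0$, and assume (R). Then the following statements are equivalent.
  \begin{enumerate}[(i)]
    \item For all spanning dictionaries, all $y\in\ran\F$ and all $F_0\in\cH$, every RFMP sequence converges to $F^+$.
    \item The operator $\F$ is bounded below, or it has finite rank and $\sum_n\la_n=\infty$.
  \end{enumerate}
  If (i) is restricted to dictionaries with (D), then the equivalence holds without (R).
\end{coll}
\begin{proof}
  Parts (b) and (c) of Theorem \ref{ConvTh} show that (ii) implies (i). If (ii) fails, then Theorem \ref{Converse} provides a counterexample to (i) which satisfies (D).
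\end{proof}

In the setting of \cite{MO}, where $\dim\cH=\infty$ and $\cY=\R^\ell$, statement (ii) reduces to $\sum_n\la_n=\infty$. It remains to show that (R) and (D) cannot both be omitted in Theorem \ref{ConvTh}(c).

\begin{exam}\label{Example}
  Let $\F\colon\R^3\to\R^2$ be the projection onto the first two coordinates, and let $y=(1,0)$, $F_0=0$ and $t=1$. Put
  \[
  \mu_j\coloneqq2^{-4^j},\qquad v_j\coloneqq\big(1,\,2^{-j},\,2^{-j}\mu_j^{-1/2}\big),\qquad\cD\coloneqq\{v_j\mid j\geq0\}\cup\{(0,0,1)\}.
  \]
  This dictionary is spanning. It is compact after normalization, so maximizers exist for positive parameters. We fix a rule for breaking ties.

  Let $j\geq1$. Suppose that $\la_n=\mu_j$ and that $F_n$ equals $T_{j-1}\coloneqq((1+\mu_{j-1})^{-1},0,0)$, the Tikhonov solution for $\mu_{j-1}$. Then $g_n=(\eta,0,0)$ with
  \[
  \eta=\frac{\mu_{j-1}-\mu_j}{1+\mu_{j-1}}>\frac{\mu_{j-1}}2\,.
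  \]
  We have $\ip{g_n}{v_i}=\eta$ and $|v_i|_n^2=1+\mu_j+q_i$, where $q_i\coloneqq4^{-i}(1+\mu_j+\mu_j/\mu_i)$. Here $q_j\leq3\cdot4^{-j}$, whereas $q_i\geq4\cdot4^{-j}$ for all $i\neq j$. For $i>j$, the latter follows from $\mu_j/\mu_i\geq2^{12(i-j)}$. Thus $v_j$ is selected, with a positive margin over all other elements. Since $|v_j|_n^2<2$ and $\mu_j=\mu_{j-1}^4$, the third coordinate of $F_{n+1}$ exceeds $2^{-j-2}/\mu_{j-1}$. The quotients in \eqref{select} are Lipschitz continuous in $F_n$, uniformly in $d$. So the same conclusion holds for all $F_n$ in a neighbourhood $W_j$ of $T_{j-1}$.

  Start with $\la_0=\mu_0$. For $j=1,2,\dots$, keep the value $\mu_{j-1}$ for at least $1/\mu_{j-1}$ steps and until $F_n\in W_j$, and then switch to $\mu_j$. By Theorem \ref{ConvTh}(a), each phase is finite. We obtain $\la_n\downarrow0$ and $\sum_n\la_n=\infty$. Nevertheless, $(F_n)_n$ is unbounded, because $2^{-j-2}/\mu_{j-1}\to\infty$.
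\end{exam}

\begin{rem}
  The results relate to earlier work as follows.
  \begin{itemize}
    \item For a constant parameter, parts (a) and (b) of Theorem \ref{ConvTh} are due to Kontak and Michel \cite{KM}, building on the convergence theory of Jones \cite{Jones} and Temlyakov \cite{Temlyakov}. Step 1 is an adaptation of that theory. For $\la_n\equiv0$, part (d) also follows from the exponential decay of matching pursuit residuals in finite dimensions \cite{MZ}. The main new results are part (c), Theorem \ref{Converse} and the criterion in Corollary \ref{Criterion}.
    \item An a priori parameter choice rule is given in \cite{KM}. It concerns a family of runs, each with its own fixed parameter. In part (c), a single expansion converges to $F^+$, and the parameters do not depend on the operator, the data or the dictionary. Iteration-dependent parameters have been used in numerical experiments with the RFMP \cite{MS}, but we know of no earlier convergence proof for them.
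    \item The condition $\sum_n\la_n=\infty$ is familiar from Halpern's iteration \cite{Halpern} and, in integral form, from gradient flows with a vanishing Tikhonov term \cite{CPS}. There, the regularized dynamics is a contraction. A greedy step is in general not even continuous, and Lemma \ref{Lres}(ii) and the functional $\Phi_n$ replace the contraction argument.
    \item Example \ref{Example} shows that some regularity of the parameters is needed for dictionaries without (D). We do not claim that (R) is the weakest possible condition of this kind.
  \end{itemize}
\end{rem}

\end{document}
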